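# Accelerated Decentralized Optimization with Noisy Dual and Proximal Oracles: Optimal Complexity and the Limit of Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual ascent and ADMM access each local objective by minimizing it with a linear term and a quadratic penalty $\tau\ge0$. We determine the complexity of decentralized strongly convex optimization when these minimizers are observed with unbiased noise of variance $\sigma^2$. Following Sun and Yuan's method for gradient oracles, we set the gossip depth equal to the mini-batch size. The resulting algorithm, *Multi-Gossip Accelerated Proximal Splitting* (MG-APS), reaches accuracy $\epsilon$ on $n$ nodes in

$$
\mathcal O\!\left(\Big(L+\frac{\tau^2}{n\mu}\Big)\frac{\sigma^2}{\epsilon}\right)+\widetilde{\mathcal O}\!\left(\sqrt{\frac{\kappa}{1-\beta}}\log\frac1\epsilon\right)
$$

rounds, for every $\tau$. Here $\kappa=L/\mu$ is the condition number and $1-\beta$ is the spectral gap. We prove that the first term is optimal up to an absolute constant among all randomized algorithms, even with free communication. The worst-case speedup from $n$ nodes is therefore of order $\min\{n,\,1+\tau^2/(\mu L)\}$. In particular, it stays bounded for stochastic dual methods, and for ADMM at the classical penalty $\sqrt{\mu L}$. We also determine when Lipschitz Hessians restore linear speedup.

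## 1 Introduction

In decentralized optimization, $n$ nodes minimize the average of private objectives $f_i$ by exchanging messages with their neighbors. Many methods for this task never evaluate $\nabla f_i$. Instead they compute

$$
J_i(q)=\arg\min_x\Big\{f_i(x)+\frac\tau2\|x\|^2-\langle q,x\rangle\Big\}.\tag{1.1}
$$

For $\tau=0$ this is the dual oracle $\nabla f_i^*$, and for $\tau>0$ it is the proximal step of ADMM. The answer is often noisy. In Wasserstein barycenter problems it is an expectation that must be sampled [3]. In ADMM, noise comes from computation errors [6] or is added for privacy [7].

With exact answers, the accelerated dual method of Scaman et al. [2] needs $\mathcal O(\sqrt{\kappa/(1-\beta)}\log(1/\epsilon))$ rounds, which is optimal. With noisy *gradients* of variance $\sigma_g^2$, Sun and Yuan [1] retain this rate and add a term $\sigma_g^2/(n\mu\epsilon)$, both up to logarithms. The added term is free of the spectral gap and decreases as $1/n$. The latter property is called linear speedup.

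Less is known for noisy answers to (1.1). The published bounds for accelerated stochastic dual methods [3–5] have a noise term that grows as $1/(1-\beta)$ and does not decrease with $n$. To our knowledge, the following question has been open: *what is the optimal complexity with a noisy dual or proximal oracle, and does it allow linear speedup?*

**Table 1.** Complexity comparison. Logarithms are omitted, and none is hidden in the noise terms of the last two rows.

| Result | Oracle | Noise term (calls per node) | Network term |
|---|---|---|---|
| MSDA [2] | exact, $\tau=0$ | – | $\sqrt{\kappa/(1-\beta)}$ |
| MG-ADSGD [1] | noisy gradient | $\dfrac{\sigma_g^2}{n\mu\epsilon}$ | $\sqrt{\kappa/(1-\beta)}$ |
| Stochastic dual methods [4, 5]† | noisy, $\tau=0$ | $\dfrac{\zeta^2\sigma^2}{(1-\beta)\epsilon^2}$ | $\sqrt{\kappa/(1-\beta)}$ |
| **MG-APS** (Theorem 5.1) | noisy, any $\tau$ | $\Big(L+\dfrac{\tau^2}{n\mu}\Big)\dfrac{\sigma^2}{\epsilon}$ | $\sqrt{\kappa/(1-\beta)}$ |
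| **Lower bound** (Theorem 5.2) | noisy, any $\tau$ | $\Big(L+\dfrac{\tau^2}{n\mu}\Big)\dfrac{\sigma^2}{\epsilon}$ | see Remark 5.1 |

† Here $\zeta$ measures the local gradients at the optimum. These works measure accuracy by the objective at local copies together with a bound on their disagreement.

We answer this question. From [1] we take the idea of using one integer as both the batch size and the gossip depth of an accelerated step. Applying it to (1.1) raises a new difficulty: a node cannot choose the point at which its objective is probed. That point is $J_i(q)$, which the node sees only through noise, and other nodes' samples do not help to locate it. MG-APS keeps the cost of this uncertainty to $L\sigma^2/\epsilon$ rounds, and we show that no method avoids that cost.

**Contributions.**

- We give an algorithm that attains the accelerated network term for every penalty $\tau\ge0$. Its noise term contains neither the spectral gap nor a logarithm.
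- We prove a matching lower bound on the noise term, using Gaussian noise in logarithmic dimension. It shows that the speedup saturates at $1+\tau^2/(\mu L)$ nodes.
- For objectives with Lipschitz Hessians, we find the optimal noise term up to factors depending on $(L+\tau)/\mu$.

## 2 Related Work

**Multi-gossip stochastic methods.** Equal batch size and gossip depth appear for nonconvex problems in [9, 10]. Sun and Yuan [1] combine this coupling with Nesterov acceleration for strongly convex problems. Kluger, Attia and Koren [11] obtain nearly optimal rates for smooth convex problems. All of these works use gradient oracles.

**Dual and splitting methods.** The closest works are [3–5], which treat $\tau=0$. In that case the Chebyshev preconditioning of [2] is a natural way to remove the spectral gap from the noise term. What is new here is the sharp rate for every $\tau$ and its lower bound. For exact splitting methods, the standard rate bound is optimized at $\tau=\sqrt{\mu L}$ [8], and acceleration through an envelope function appears in [12]. Our descent lemma builds on Nesterov's three-sequence argument. Geometrically growing batches are also classical [13].

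**Bias that survives averaging.** Our lower bound is related in spirit to the incidental parameter problem [14] and to the estimation of nonsmooth functionals [15]. Woodworth et al. [16] use non-quadratic objectives to limit speedup under infrequent communication, whereas our obstruction persists under unlimited communication. Multilevel estimators [17] remove bias at small *expected* cost by occasionally running for a long time. They do not contradict our bound, which concerns a fixed budget per node.

## 3 Problem Setup

We consider

$$
\min_{x\in\mathbb R^d}f(x):=\frac1n\sum_{i=1}^nf_i(x),
$$

with minimizer $x^\star$ and optimal value $f^\star$. Stacked local vectors form $n\times d$ matrices, written in uppercase. For these we use the normalized inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. Let $P=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi=I-P$.

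**Assumption 1 (Smoothness and strong convexity).** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 2 (Noisy oracle).** The penalty $\tau\ge0$ is fixed. On a query $q$, the oracle of node $i$ returns a random vector $\tilde x$ with $\mathbb E\tilde x=J_i(q)$ and $\mathbb E\|\tilde x-J_i(q)\|^2\le\sigma^2$. Every call uses fresh, independent randomness.

**Assumption 3 (Communication matrix).** The mixing matrix $W$ is symmetric and doubly stochastic, and $\|W-P\|_2\le\beta$ for some $\beta\in(0,1)$.

In one *round*, each node may call its oracle once and exchange one vector with its neighbors. Throughout, we write

$$
S=L+\frac{\tau^2}{n\mu},\qquad \Lambda=\frac{L+\tau}{\mu},\qquad \zeta^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2,\qquad \Delta_\star=L\|x^\star\|^2+\frac{\zeta^2}{\mu}.
$$

The algorithms use an upper bound $\Delta\ge\Delta_\star$.

## 4 MG-APS Algorithm

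### 4.1 Fast Gossip Average

We use Chebyshev gossip as in [2]. With $C_R$ the Chebyshev polynomial of degree $R$, set

$$
\mathrm{FGA}_R(X)=W_RX,\qquad W_R=\frac{C_R(W/\beta)}{C_R(1/\beta)}.
$$

The three-term recurrence computes this in $R$ rounds. Since $|C_R|\le1$ on $[-1,1]$ and $\operatorname{arccosh}(1/\beta)\ge\sqrt{1-\beta}$,

$$
PW_R=W_RP=P,\qquad\|W_R-P\|_2\le2e^{-R\sqrt{1-\beta}}.\tag{4.1}
$$

### 4.2 Multi-Gossip Accelerated Proximal Splitting

Each node keeps a center $u_i$ and a multiplier $y_i$, and the multipliers sum to zero. A large penalty makes the centers slow to converge, while a small penalty makes the multipliers slow. MG-APS applies momentum to the slow block, through auxiliary sequences $V$ and $Z$. The other block takes short steps, which average its noise over about $\sqrt\kappa$ iterations. Set

$$
\theta=\frac1{8\sqrt\kappa},\qquad s=\min\Big\{\frac L\tau,\frac\tau\mu\Big\}\le\sqrt\kappa,\qquad\alpha=\theta(1+s)\le\frac14,\qquad N=\lceil1/\theta\rceil,
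$$

with $s=0$ when $\tau=0$.

**Algorithm 1 (MG-APS).** Initialize $U=Y=V=Z=0$. For $k=0,\dots,K-1$, perform the following steps, where $+$ marks the next iterate.

1. Node $i$ averages $R_k$ oracle answers at $\tau u_i+y_i$ to obtain $\tilde x_i$.
2. Compute $H=\tilde X-\mathrm{FGA}_{R_k}(\tilde X)$.
3. If $\tau\ge\sqrt{\mu L}$ (*large penalty*), set
$$
\begin{aligned}
V^+&=\mathrm{FGA}_{R_k}\big(U-(1+\tfrac\tau L)(U-\tilde X)\big),\\
Z^+&=\mathrm{FGA}_{R_k}\big(Z+\tfrac\theta8(U-Z)-\tfrac{\theta\tau}\mu(U-\tilde X)\big),\\
U^+&=\frac{V^++2\alpha Z^+}{1+2\alpha},\qquad Y^+=Y-\theta(L+\tau)H.
\end{aligned}
$$
4. If $\tau<\sqrt{\mu L}$ (*small penalty*), set
$$
\begin{aligned}
V^+&=Y-(\mu+\tau)H,\qquad Z^+=Z+\tfrac\theta8(Y-Z)-\theta LH,\\
Y^+&=\frac{V^++2\alpha Z^+}{1+2\alpha},\qquad U^+=\mathrm{FGA}_{R_k}\big(U-\alpha(U-\tilde X)\big).
\end{aligned}
$$

Node $i$ outputs $\hat x_i$, the mean of its last $N$ vectors $\tilde x_i$.

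Iteration $k$ takes at most $4R_k$ rounds. With $\nu=1-\theta/16$, we choose

$$
K=N+\Big\lceil\frac{16}\theta\ln\frac\Delta\epsilon\Big\rceil,\qquad
R_k=\Big\lceil\frac{\ln(1000\Lambda^2)}{\sqrt{1-\beta}}\Big\rceil+\Big\lceil\frac{\theta S\sigma^2}{\epsilon}\,\nu^{(K-k)/2}\Big\rceil.\tag{4.2}
$$

## 5 Convergence Analysis

This section states the results. All proofs are in the appendix.

**Theorem 5.1 (Complexity of MG-APS).** *Let Assumptions 1–3 hold and let $0<\epsilon\le\Delta$. With the parameters (4.2), Algorithm 1 satisfies $\frac1n\sum_i\mathbb E[f(\hat x_i)]-f^\star=\mathcal O(\epsilon)$ after*

$$
T=\mathcal O\!\left(\Big(L+\frac{\tau^2}{n\mu}\Big)\frac{\sigma^2}\epsilon+\sqrt{\frac\kappa{1-\beta}}\,\ln(2\Lambda)\ln\frac{2\Delta}\epsilon\right)\tag{5.1}
$$

*rounds. Both implied constants are absolute.*

**Theorem 5.2 (Lower bound).** *Let $\kappa\ge4$, $n\ge2$, $\sigma>0$, $T\ge1$ and $d\ge1+\ln(4nT)$. Consider any randomized algorithm that calls each of the $n$ oracles at most $T$ times, sees all answers immediately, and outputs $\hat x$. There is an instance satisfying Assumptions 1 and 2, with Gaussian noise and $\Delta_\star\le6L\Lambda^2\sigma^2/T$, on which*

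$$
\mathbb E[f(\hat x)]-f^\star\ \ge\ \frac\mu2\,\mathbb E\|\hat x-x^\star\|^2\ \ge\ c\,\Big(L+\frac{\tau^2}{n\mu}\Big)\frac{\sigma^2}T.\tag{5.2}
$$

*Here $c>0$ is an absolute constant.*

**Theorem 5.3 (Lipschitz Hessians).** *In the setting of Theorem 5.1, suppose also that every $\nabla^2f_i$ is $M$-Lipschitz. Put*

$$
T_M=\frac{\mu\sigma^2}{n\epsilon}+\min\Big\{\frac{\mu\sigma^2}\epsilon,\ \frac{M\sigma^2}{\sqrt{\mu\epsilon}}\Big\}.
$$

*Then accuracy $\epsilon$ is attainable in $\mathcal O_\Lambda\big(T_M+\ln^2(2n\Delta/\epsilon)/\sqrt{1-\beta}\big)$ rounds, where the constant depends only on $\Lambda$. Conversely, Theorem 5.2 holds within this class with the last expression in (5.2) replaced by*

$$
c\left(\frac{(\mu+\tau)^2\sigma^2}{n\mu T}+\min\Big\{\frac{L\sigma^2}T,\frac{M^2\sigma^4}{LT^2}\Big\}\right).\tag{5.3}
$$

*Hence $T_M$ is optimal up to a factor depending only on $\Lambda$.*

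**Remark 5.1 (Optimality).** By Theorem 5.2, the first term of (5.1) is necessary on every network once $\epsilon$ is below a small multiple of $\Delta/\Lambda^2$.

For the second term, Scaman et al. [2] construct, for each spectral gap and large $\kappa$, a network and noiseless quadratics on which linear-span methods need $\Omega(\sqrt{\kappa/(1-\beta)}\log(1/\epsilon))$ rounds. Their argument uses only that the local oracles act separately on blocks of at most two coordinates, which also holds for $J_i$. In this sense the second term is optimal up to the factor $\ln(2\Lambda)$.

**Remark 5.2 (The limit of linear speedup).** Going from two nodes to $n$ reduces the optimal noise term by a factor of order $\min\{n,1+\tau^2/(\mu L)\}$. This factor is bounded for every $\tau\le\sqrt{\mu L}$.

For $\tau>0$, an oracle answer gives the gradient estimate $q-\tau\tilde x$, with variance at most $\sigma_g^2=\tau^2\sigma^2$. In these units the optimal noise term is

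$$
\frac{\sigma_g^2}{\mu\epsilon}\Big(\frac1n+\frac{\mu L}{\tau^2}\Big).
$$

It matches the rate for gradient oracles exactly when $\tau\gtrsim\sqrt{n\mu L}$.

## 6 Conclusion

Coupling gossip depth with batch size gives the optimal noise term for dual and proximal oracles, together with the accelerated network term. In contrast to gradient oracles, additional nodes stop helping once $n$ exceeds $1+\tau^2/(\mu L)$, unless the objectives have more smoothness.

Three questions remain. We do not know whether the factor $\ln(2\Lambda)$ in (5.1) is needed, what the sharp dependence on $\Lambda$ is in Theorem 5.3, or how much is gained by varying the penalty between calls.

## A Appendix

Let $F(X)=\frac1n\sum_if_i(x_i)$. In the normalized inner product, $\nabla F(X)$ has rows $\nabla f_i(x_i)$. Put $X^\star=\mathbf 1(x^\star)^\top$ and $Y^\star=\nabla F(X^\star)$, so that $PY^\star=0$. Define

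$$
B(X)=F(X)-F(X^\star)-\langle Y^\star,X-X^\star\rangle\ge0.
$$

The stacked oracle mean is $J=(\nabla F+\tau I)^{-1}$, which is $1/(\mu+\tau)$-Lipschitz. We write $\mathbb E_k$ for expectation conditional on the history before iteration $k$.

The first lemma treats both penalty regimes at once.

**Lemma A.1 (Descent lemma).** *Let $\Phi$ be $1$-smooth and $\kappa^{-1}$-strongly convex on a Euclidean space, with minimum $\Phi(0)=0$. Let $\Phi_s(x)=\min_p\{\Phi(p)+\|p-x\|^2/(2s)\}$, with $\Phi_0=\Phi$, and let $a=1/(1+s)$. For a subspace $\mathcal U$, points $v,z\in\mathcal U$ and $w\in\mathcal U^\perp$, define*

$$
\psi(v,z,w)=\frac a2\Phi_s(v+sw)+\frac1{2\kappa}\|z\|^2+\frac{a^2s^2}4\|w\|^2.
$$

*Put $u=(v+2\alpha z)/(1+2\alpha)$. For $g'\in\mathcal U$ and $h'\in\mathcal U^\perp$, put*

$$
\psi^+(g',h')=\psi\Big(u-(1+s)g',\ z+\tfrac\theta8(u-z)-\theta\kappa g',\ w+\alpha h'\Big).
$$

*Let $p$ solve $p+s\nabla\Phi(p)=u+sw$, and write $\nabla\Phi(p)-w=g+h$ with $g\in\mathcal U$ and $h\in\mathcal U^\perp$. Then:*

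1. *$\psi^+(g,h)\le(1-\frac\theta8)\psi(v,z,w)-\frac{3\theta}8\langle\nabla\Phi(p),p\rangle$.*
2. *Under an increment $(\delta g,\delta h)$ from any point, $\psi^+$ exceeds its linearization by at most $\frac12\|\delta g\|^2+\frac{\theta^2s^2}2\|\delta h\|^2$.*

*Proof.* Write $D=\langle\nabla\Phi(p),p\rangle$, $y=w+h$ and $\theta'=\theta/8$. The Moreau envelope $\Phi_s$ is convex, nonnegative and $a$-smooth. It vanishes at $0$ and satisfies $\nabla\Phi_s(u+sw)=\nabla\Phi(p)=g+y$. Cocoercivity, strong convexity and the identity $p=u-sg-sh$ give, respectively,

$$
\|g\|^2+\|y\|^2\le D,\qquad\|p\|^2\le\kappa D,\qquad\langle g,u\rangle=D+s\|g\|^2+s\langle y,h\rangle.\tag{A.1}
$$

Let $(v^+,z^+,w^+)$ be the arguments of $\psi$ in $\psi^+(g,h)$. Smoothness of $\Phi_s$, convexity of the squared norm and direct expansion give

$$
\begin{aligned}
\frac a2\Phi_s(v^++sw^+)&\le\frac a2\Phi_s(u+sw)-\frac14\|g\|^2+\frac{\theta s}2\langle y,h\rangle+\frac{\theta^2s^2}4\|h\|^2,\\
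\frac{\|z^+\|^2}{2\kappa}&\le\frac{(1-\theta')\|z\|^2+\theta'\|u\|^2}{2\kappa}-\theta\langle g,u\rangle+(1-\theta')\theta\langle g,u-z\rangle+\frac{\|g\|^2}{128},\\
\frac{a^2s^2}4\|w^+\|^2&=\frac{a^2s^2}4\|w\|^2+\frac{\theta as^2}2\big(\langle y,h\rangle-\|h\|^2\big)+\frac{\theta^2s^2}4\|h\|^2.
\end{aligned}
$$

The definition of $u$ gives $\theta(u-z)=\frac a2(v-u)$. By convexity,

$$
\theta\langle g,u-z\rangle\le\frac a2\big[\Phi_s(v+sw)-\Phi_s(u+sw)\big].
$$

Add the three bounds, substitute this inequality and the last identity of (A.1), and drop the nonpositive multiple of $\|g\|^2$. Since $s-as^2=as$ and $\theta=\alpha a$, we obtain

$$
\psi^+(g,h)\le(1-\theta')\psi(v,z,w)+\theta'\psi(u,u,w)-\theta D-\frac{\theta as}2\langle y,h\rangle-\frac{\theta as^2}2(1-\alpha)\|h\|^2.\tag{A.2}
$$

Young's inequality gives $as|\langle y,h\rangle|\le\frac12(D+as^2\|h\|^2)$. As $\alpha\le\frac14$, the last three terms of (A.2) sum to at most $-\frac{3\theta}4D-\frac\theta8as^2\|h\|^2$.

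It remains to bound $\psi(u,u,w)$. By convexity, (A.1) and $s^2\le\kappa$,

$$
\begin{aligned}
\Phi_s(u+sw)&\le\langle\nabla\Phi(p),p+s\nabla\Phi(p)\rangle\le(1+s)D,\\
\|u\|^2&\le\|p+s\nabla\Phi(p)\|^2\le4\kappa D,\\
a^2s^2\|w\|^2&\le2D+2as^2\|h\|^2.
\end{aligned}
$$

Thus $\psi(u,u,w)\le3D+\frac12as^2\|h\|^2$, and part 1 follows from (A.2).

For part 2, the three terms of $\psi$ contribute at most $\frac14(\|\delta g\|^2+\theta^2s^2\|\delta h\|^2)$, $\frac1{128}\|\delta g\|^2$ and $\frac14\theta^2s^2\|\delta h\|^2$. ∎

We now identify the algorithm with this scheme. At iteration $k$, omitting the superscript $(k)$, define

$$
\begin{aligned}
X&=J(\tau PU+Y),&\qquad\Xi&=\tilde X-J(\tau U+Y),\\
E&=J(\tau U+Y)-X-(W_{R_k}-P)\tilde X,&\qquad D_k&=\langle\nabla F(X)-Y^\star,X-X^\star\rangle.
\end{aligned}
$$

Here $X$ is the exact answer under exact consensus, $\Xi$ is the batch noise, and $E$ is the error caused by gossip. By (4.1),

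$$
P\tilde X=P(X+\Xi+E),\qquad H=\Pi(X+\Xi+E).\tag{A.3}
$$

In particular $PY=0$ at all times, and $PV=PZ=0$ for a small penalty. Make the following substitutions.

| | Large penalty, $s=L/\tau$ | Small penalty, $s=\tau/\mu$ |
|---|---|---|
| $\Phi$ | $B(X^\star+\cdot)/L$ | $\mu$ times the conjugate of $B(X^\star+\cdot)$ |
| $\mathcal U$ | range of $P$ | range of $\Pi$ |
| $v,z,u$ | $PV-X^\star,\ PZ-X^\star,\ PU-X^\star$ | $V-Y^\star,\ Z-Y^\star,\ Y-Y^\star$ |
| $w$ | $(Y-Y^\star)/L$ | $\mu(PU-X^\star)$ |
| $p$ | $X-X^\star$ | $\nabla F(X)-Y^\star$ |
| $g,\ h$ | $\frac\tau LP(U-X),\ -\frac\tau L\Pi X$ | $\mu\Pi X,\ \mu P(X-U)$ |
| potential $\Psi_k$ | $L\psi(v,z,w)$ | $\psi(v,z,w)/\mu$ |
| disagreement $\Omega_k$ | $\Vert\Pi V\Vert^2+\Vert\Pi Z\Vert^2$ | $\Vert\Pi U\Vert^2$ |

In both columns, the equation for $p$ in Lemma A.1 is the identity $\nabla F(X)+\tau X=\tau PU+Y$. By (A.3), the algorithm updates $(v,z,w)$ exactly as in $\psi^+$, with $X$ replaced by $X+\Xi+E$ in the formulas for $g$ and $h$.

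**Lemma A.2 (Consensus lemma).** *Let $\rho=1/(500\Lambda^2)$ and $\Theta_k=D_k/\mu+\Omega_k+\sigma^2/R_k$. Then*

$$
\|J(\tau U+Y)-X\|^2\le\Omega_k,\qquad\mathbb E_k\|E\|^2\le2\Omega_k+4\rho^2\Theta_k,\qquad\mathbb E_k\Omega_{k+1}\le12\rho^2\Lambda^2\Theta_k.
$$

*Proof.* By (4.1) and (4.2), $\|W_{R_k}-P\|_2\le\rho$. In both regimes $\|\Pi U\|^2\le\Omega_k$, so the first claim follows from the Lipschitz bound on $J$.

Strong convexity gives $\|\Pi X\|^2\le\|X-X^\star\|^2\le D_k/\mu$. Hence

$$
\mathbb E_k\|\Pi\tilde X\|^2\le2D_k/\mu+2\Omega_k+\sigma^2/R_k\le2\Theta_k.
$$

Since $\|(W_{R_k}-P)\tilde X\|\le\rho\|\Pi\tilde X\|$, the second claim follows.

Every matrix passed to FGA in step 3 or 4 has a $\Pi$-component of norm at most $\Lambda(\sqrt{\Omega_k}+\|\Pi\tilde X\|)$. There are at most two such matrices. Therefore $\Omega_{k+1}\le4\rho^2\Lambda^2(\Omega_k+\|\Pi\tilde X\|^2)$, which gives the third claim. ∎

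**Lemma A.3 (Contraction).** *Let $\mathcal L_k=\Psi_k+2100\,\theta\mu\Lambda^2\Omega_k$. Then $\mathcal L_0\le\Delta$, $L\Omega_k\le\mathcal L_k$, and*

$$
\mathbb E_k\mathcal L_{k+1}\le\nu\mathcal L_k-\frac\theta4D_k+\frac{34\,\theta^2S\sigma^2}{R_k}.\tag{A.4}
$$

*Proof.* Initially $\Omega_0=0$ and $v=z$, so $\psi\le\|v\|^2+\|w\|^2$. This gives $\mathcal L_0\le\Delta$ in both regimes. The second claim follows from $\theta\mu\Lambda^2\ge L/8$.

Let $\varphi(A)$ be the next potential when $X$ is replaced by $X+A$ in $g$ and $h$. Thus $\Psi_{k+1}=\varphi(\Xi+E)$. Part 1 of Lemma A.1 gives

$$
\varphi(0)\le(1-\theta/8)\Psi_k-\tfrac38\theta D_k.
$$

Part 2, together with $1/(2\kappa)=32\theta^2$, gives in both regimes

$$
\begin{gathered}
\varphi(A+A')\le\varphi(A)+\langle\nabla\varphi(A),A'\rangle+Q(A'),\\
Q(A')=32\theta^2\Big(\frac{\tau^2}\mu\|PA'\|^2+L\|\Pi A'\|^2\Big).
\end{gathered}\tag{A.5}
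$$

The rows of $\Xi$ are conditionally independent and centered, so $\mathbb E_k\|P\Xi\|^2\le\sigma^2/(nR_k)$ and $\mathbb E_k\|\Pi\Xi\|^2\le\sigma^2/R_k$. Therefore

$$
\mathbb E_k\varphi(\Xi)\le\varphi(0)+32\theta^2S\sigma^2/R_k.
$$

Next take $A=\Xi$ and $A'=-E/\delta$ in (A.5). Since $\varphi\ge0$, we get $\langle\nabla\varphi(\Xi),E\rangle\le\delta\varphi(\Xi)+Q(E)/\delta$. Choose $\delta=\theta/16$ and use $Q(E)\le32\theta^2\mu\Lambda^2\|E\|^2$. A second application of (A.5) gives

$$
\varphi(\Xi+E)\le(1+\theta/16)\varphi(\Xi)+516\,\theta\mu\Lambda^2\|E\|^2.
$$

Combining these bounds with Lemma A.2 yields

$$
\begin{aligned}
\mathbb E_k\mathcal L_{k+1}\le{}&\nu\Psi_k-\frac{3\theta}8D_k+\frac{33\theta^2S\sigma^2}{R_k}+1032\,\theta\mu\Lambda^2\Omega_k\\
&+\theta\mu\rho^2(2064\Lambda^2+25200\Lambda^4)\Theta_k.
\end{aligned}
$$

The last term is at most $\frac\theta8(D_k+\mu\Omega_k+\mu\sigma^2/R_k)$. Since $\theta\mu/8\le\mu/64=\theta^2L\le\theta^2S$ and $1033\le2100\nu$, (A.4) follows. ∎

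**Proof of Theorem 5.1.** The number of rounds is at most $4\sum_kR_k$. Since $1-\sqrt\nu\ge\theta/32$, this is bounded by (5.1).

For the accuracy, let $I=\{K-N,\dots,K-1\}$, and let a bar denote the average over $k\in I$. We have $1\le N\theta\le2$ and $\nu^{-N/2-1}\le2$. By (4.2), the last term of (A.4) is at most $34\theta\epsilon\,\nu^{-(K-k)/2}$. Unrolling (A.4), for $K-N\le k\le K$,

$$
\mathbb E\mathcal L_k\le\nu^k\Delta+34\theta\epsilon\,\nu^{-N/2-1}\sum_{j<k}\nu^{(k-j)/2}=\mathcal O(\epsilon).
$$

Summing (A.4) over $I$ then gives $\mathbb E\bar D=\mathcal O(\epsilon)$.

On $I$ we have $\sigma^2/R_k\le2\epsilon/(\theta S)$, and hence $\mu\sigma^2/R_k=\mathcal O(\epsilon)$. The batch noises are martingale differences, so $L\,\mathbb E\|\bar\Xi\|^2\le2\epsilon$. Lemma A.2, with $L\Omega_k\le\mathcal L_k$ and $4L\rho^2\le\mu$, now gives

$$
L\,\mathbb E\|\bar E\|^2=\mathcal O(\epsilon),\qquad L\,\mathbb E\|\hat X-\bar X\|^2=\mathcal O(\epsilon).\tag{A.6}
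$$

We next show that $L\,\mathbb E\|\bar H\|^2=\mathcal O(\epsilon)$. For a large penalty, this follows from

$$
\bar H=\frac{Y^{(K-N)}-Y^{(K)}}{N\theta(L+\tau)},\qquad\frac{L\|Y^{(k)}-Y^\star\|^2}{4(L+\tau)^2}\le\Psi_k.
$$

For a small penalty,

$$
N\theta L\bar H=Z^{(K-N)}-Z^{(K)}+\frac{N\theta}8(\bar Y-\bar Z).
$$

Here $\|Z^{(k)}-Y^\star\|^2\le2L\Psi_k$. Also, the identity $Y-Y^\star=\Pi(\nabla F(X)-Y^\star)+\tau\Pi X$ and $\tau^2\le\mu L$ give $\|Y^{(k)}-Y^\star\|^2\le4LD_k$. The claim follows in this regime too.

By (A.3), $\Pi\bar X=\bar H-\Pi(\bar\Xi+\bar E)$. With (A.6), this shows that $L\,\mathbb E\|\Pi\hat X\|^2$ and $L\,\mathbb E\|P\hat X-\bar X\|^2$ are both $\mathcal O(\epsilon)$. Since $f$ and $B$ are $L$-smooth and $B\ge0$,

$$
\begin{aligned}
\frac1n\sum_if(\hat x_i)-f^\star&\le B(P\hat X)+\frac L2\|\Pi\hat X\|^2\\
&\le2B(\bar X)+L\|P\hat X-\bar X\|^2+\frac L2\|\Pi\hat X\|^2.
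\end{aligned}
$$

Convexity gives $B(\bar X)\le\bar D$, so the expectation of the right side is $\mathcal O(\epsilon)$. ∎

**Proof of Theorem 5.2.** We give one family of instances for each term of (5.2). The larger of the two bounds is at least half their sum. Let $e_1$ be the first coordinate vector.

*The term $\tau^2/(n\mu)$.* Take $f_i(x)=\frac\mu2\|x-\varsigma\delta e_1\|^2$, with a uniform sign $\varsigma$ and $\delta=(\mu+\tau)\sigma/(\mu\sqrt{nT})$. Let the noise be $\mathcal N(0,\sigma^2)e_1$.

After subtracting known quantities, the algorithm sees at most $nT$ independent samples from $\mathcal N(\varsigma\sigma/\sqrt{nT},\sigma^2)$. Every test for $\varsigma$ errs with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. For one of the signs,

$$
\mu\,\mathbb E\|\hat x-x^\star\|^2\ge0.15\,\frac{(\mu+\tau)^2\sigma^2}{n\mu T}.\tag{A.7}
$$

In this family $\Delta_\star=L\delta^2\le L\Lambda^2\sigma^2/T$.

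*The term $L$.* We perturb all the objectives in the same way near the optimum, and show that with good probability no node probes the perturbed region.

*Step 1: construction.* Define

$$
b(v)=\frac1{100}\langle e_1,v\rangle\,(1-\|v\|^2)_+^3.
$$

This function has a Lipschitz Hessian, with $\|\nabla^2b\|\le(18+24)/100<\frac12$. Its gradient equals $e_1/100$ at $0$ and vanishes for $\|v\|\ge1$. Put

$$
d'=d-1,\qquad r=\frac\sigma{10\sqrt T},\qquad\ell=r\sqrt{L/2},\qquad A=\operatorname{diag}\big(2\mu,\tfrac L2I_{d'}\big).
$$

On the hyperplane $e_1^\perp$, draw independent $\vartheta_i\sim\mathcal N(0,\frac{\sigma^2}{d'T}I)$. Let the oracle noise be $\mathcal N(0,\frac{\sigma^2}{d'}I)$ on the same hyperplane. Set $\lambda=1+2\tau/L$ and $x_c=\frac\lambda n\sum_j\vartheta_j$. For $\omega\in(0,1]$ and $\varsigma\in\{-1,0,1\}$, let

$$
f_i^\varsigma(x)=\frac12\langle x,Ax\rangle-\Big(\frac L2+\tau\Big)\langle\vartheta_i,x\rangle+\varsigma\omega\ell^2\,b\Big(\frac{A^{1/2}(x-x_c)}\ell\Big).
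$$

The Hessians lie between $\frac12A$ and $\frac32A$. Since $\kappa\ge4$, Assumption 1 holds.

*Step 2: the minimizers are separated.* In the variable $v=A^{1/2}(x-x_c)/\ell$, the average objective equals $\ell^2[\frac12\|v\|^2+\varsigma\omega b(v)]$ plus a constant. By symmetry, the minimizers for $\varsigma=\pm1$ are opposite multiples of $e_1$. The bracket is $\frac32$-smooth and $\frac12$-strongly convex, and its gradient at $0$ has norm $\omega/100$. So these minimizers have norm between $\omega/150$ and $1$. In the original variable they are $x_c\pm te_1$, where

$$
\frac{\omega^2}{150^2}\cdot\frac{\kappa r^2}4\le t^2\le\frac{\kappa r^2}4.\tag{A.8}
$$

*Step 3: the perturbation is not observed.* Draw in advance the noise $\xi_{i,j}$ of the $j$-th call to oracle $i$, for $j\le T$. Run the algorithm on the instance $\varsigma=0$, where $J_i(q)=(A+\tau I)^{-1}q+\vartheta_i$. Every query of this run is determined by the algorithm's random seed and the vectors $\vartheta_i+\xi_{i,j}$. Conditionally on all of these, the $\vartheta_i$ are independent Gaussians with covariance $\frac{\sigma^2}{2d'T}I$.

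The coefficients of $\vartheta_1,\dots,\vartheta_n$ in $\vartheta_i-x_c$ have sum of squares

$$
1-\frac1n+\frac{(\lambda-1)^2}n\ge\frac12.
$$

Hence, for each query $q$ to oracle $i$, the $e_1^\perp$-component of $J_i(q)-x_c$ is conditionally an isotropic Gaussian with coordinate variance at least $\sigma^2/(4d'T)=25r^2/d'$. A ball of radius $r$ in $\mathbb R^{d'}$ has volume at most $(2\pi er^2/d')^{d'/2}$. Bounding the Gaussian density by its maximum, this component has norm below $r$ with probability at most

$$
(e/25)^{d'/2}\le e^{-d'}\le\frac1{4nT}.
$$

With probability at least $3/4$, this happens for none of the queries. On that event the perturbation has zero gradient at every exact answer $J_i(q)$. The same point therefore solves (1.1) for $\varsigma=\pm1$. By induction over the calls, the three runs coincide and have the same output.

*Step 4: conclusion.* By Markov's inequality, $\frac1n\sum_i\|\vartheta_i\|^2\le4\sigma^2/T$ with probability at least $3/4$. For such $\vartheta$,

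$$
\|x^\star\|^2\le\frac{4\lambda^2\sigma^2}T+t^2\le\frac{5\Lambda^2\sigma^2}T,\qquad\zeta^2\le\frac{4(L+\tau)^2\sigma^2}T,
$$

so $\Delta_\star\le6L\Lambda^2\sigma^2/T$.

This event and that of Step 3 hold together with probability at least $1/2$. When they do, the squared distances from the common output to the two minimizers average at least $t^2$. Hence some such $\vartheta$ and some sign satisfy

$$
\mu\,\mathbb E\|\hat x-x^\star\|^2\ge\frac{\mu t^2}2\ge c'\omega^2\frac{L\sigma^2}T,\tag{A.9}
$$

by (A.8), with $c'>0$ absolute. Taking $\omega=1$ completes the proof. ∎

**Proof of Theorem 5.3.** *Lower bound.* The Hessian of $f_i^\varsigma$ is $(C_0\omega L/r)$-Lipschitz for an absolute constant $C_0$. If $M>0$, take $\omega=\min\{1,Mr/(C_0L)\}$ in (A.9) and combine it with (A.7). This gives (5.3). If $M=0$, (A.7) alone suffices.

*Upper bound.* Theorem 5.1 covers the first branch of the minimum in $T_M$. For the second, rescale so that $\mu=1$. Below, $C$ denotes constants depending only on $\Lambda$. Put $\gamma=1-1/(2\Lambda)$, so that $1-1/\kappa\le1-1/\Lambda\le\gamma^2$.

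We first estimate $\nabla f_i(u)$ locally. The Jacobian $J_i'=(\nabla^2f_i(J_i)+\tau I)^{-1}$ is $M$-Lipschitz, with spectrum in $[1/\Lambda,1]$. Thus

$$
\Gamma(y)=y+u-J_i(\tau u+y)
$$

is a $\gamma^2$-contraction with fixed point $\nabla f_i(u)$. Starting from $y_0=0$, apply $\Gamma$ for $m$ steps, estimating $J_i$ at step $j$ by the mean of $\lceil R\gamma^{m-j}\rceil$ answers. This costs at most $m+CR$ calls.

Let $\delta_j=y_j-\Gamma^j(0)$. Unbiasedness and Taylor's theorem give

$$
\mathbb E\|\delta_{j+1}\|^2\le\gamma^4\,\mathbb E\|\delta_j\|^2+\gamma^{j-m}\frac{\sigma^2}R,\qquad\|\mathbb E\delta_{j+1}\|\le\gamma^2\|\mathbb E\delta_j\|+\frac M2\mathbb E\|\delta_j\|^2.
$$

Summing the geometric series,

$$
\mathbb E\|\delta_j\|^2\le C\gamma^{j-m}\frac{\sigma^2}R,\qquad\|\mathbb E\delta_m\|\le\frac{CM\sigma^2}R.\tag{A.10}
$$

In addition, $\|\Gamma^m(0)-\nabla f_i(u)\|\le\gamma^{2m}\|\nabla f_i(u)\|$.

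Now start from $U^{(0)}=0$. Let $G^{(k)}$ stack these estimates at the points $u_i^{(k)}$, computed with $R=R_k$. Again use $R_k$ as the gossip depth:

$$
U^{(k+1)}=\mathrm{FGA}_{R_k}\big(U^{(k)}-G^{(k)}/L\big).
$$

Put $r_k=(\mathbb E\|U^{(k)}-X^\star\|^2)^{1/2}$, and suppose that $\gamma^{2m}$ and $\|W_{R_k}-P\|_2$ are at most $\eta\le1$. Split $W_{R_k}=P+(W_{R_k}-P)$. The exact gradient step contracts by $\gamma^2$, we have $PY^\star=0$, and the local estimates are conditionally independent. Therefore (A.10) yields

$$
r_{k+1}\le\gamma^2r_k+C\Big(\frac\sigma{\sqrt{nR_k}}+\frac{M\sigma^2}{R_k}\Big)+C\eta\Big(r_k+\zeta+\frac\sigma{\sqrt{R_k}}\Big).
$$

Take $\eta$ to be a multiple of $\min\{n^{-1/2},\sqrt{\epsilon/\Delta}\}$, small enough in terms of $\Lambda$ that $\gamma^2+C\eta\le\gamma$. Choose $m=\lceil\Lambda\ln(1/\eta)\rceil$, $K=\lceil2\Lambda\ln(\Delta/\epsilon)\rceil$ and

$$
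R_k=\left\lceil\frac{\ln(2/\eta)}{\sqrt{1-\beta}}+\Big(\frac{\sigma^2}{n\epsilon}+\frac{M\sigma^2}{\sqrt\epsilon}\Big)\gamma^{(K-k)/2}\right\rceil.
$$

Then $r_{k+1}\le\gamma r_k+C\sqrt\epsilon\,\gamma^{-(K-k)/2}$. Since $r_0^2\le\Delta$, we get $r_K\le C\sqrt\epsilon$. The mean objective gap of the nodes is at most $Lr_K^2/2\le C\epsilon$.

The number of rounds is at most $\sum_k(m+CR_k)$. Replacing $\epsilon$ by $\epsilon/C$ and undoing the rescaling gives the stated bound. ∎
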